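# The local Schur complements of interior penalty discontinuous Galerkin discretizations of anisotropic elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral Schwarz methods for interior penalty discontinuous Galerkin (IPDG) schemes compare the Schur complement $\mathbf S$ of a subdomain with its block diagonal $\widehat{\mathbf S}$. We ask which matrices can occur in $\mathbf S$, and how large the eigenvalues of $\widehat{\mathbf S}^{-1}\mathbf S$ can be. We treat the weighted scheme with fixed degree and fixed penalty $\sigma\ge6$, on any shape-regular quasi-uniform simplicial mesh of a floating convex subdomain in dimension $d=2,3$. For large $H/h$ there are $m\asymp(H/h)^{d/2}$ small interface patches with the following property: every symmetric positive definite $m\times m$ matrix is exactly the matrix of $\mathbf S$ on their indicator vectors, for a suitable elementwise constant tensor. The order of $m$ is optimal. With $p$ blocks and anisotropy ratio $\alpha$, the eigenvalues are at most $\min\{p,C\alpha\}$, whatever the jumps of the coefficient. This order is attained, for instance on regular polygons with $H/h\ge Cp\log p$.

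## 1. Introduction

A nonoverlapping domain decomposition method sees a subdomain through its Schur complement $\mathbf S$, the matrix left on the interface when the interior unknowns are eliminated. For rough coefficients, robust methods take their coarse space from local generalized eigenvalue problems [7, 10]. In the nonoverlapping spectral additive Schwarz (NOSAS) method of Yu, Dryja and Sarkis [13], the local problem compares $\mathbf S$ with a simpler interface matrix. Attention has gone mainly to the small eigenvalues of such problems; see [11] for recent counts in anisotropic media.

Fabien, Liu and Sarkis [6] carried NOSAS over to the weighted IPDG scheme [5] with a tensor coefficient. The variant that needs the fewest eigenvectors in their tests compares $\mathbf S$ with its block diagonal $\widehat{\mathbf S}$, which has one block for each edge and corner. Its stability constant is the largest eigenvalue of $\widehat{\mathbf S}^{-1}\mathbf S$, and they bound it by the number $p$ of blocks. Yet in their computations with scalar checkerboard coefficients, this eigenvalue rises to 2 with the contrast and stays there. Is there a bound independent of $p$? More basically, what structure does $\mathbf S$ retain when the tensor is arbitrary?

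There is reason to expect a great deal of structure. The response matrix of a resistor network has nonpositive off-diagonal entries, which gives the bound 2 for any number of blocks. Planar networks satisfy many further inequalities [4]. The differential equation obeys the same sign condition for every tensor, by the maximum principle, and so do limits of diffusion energies [2]. Elasticity is different. Camar-Eddine and Seppecher [3] showed that elastic energies have no such restriction. Guevara Vasquez, Milton and Onofrei [8] realized every balanced positive semidefinite matrix by a spring network, whose nodes and springs are chosen freely.

In this paper we show that the discretized scalar equation behaves like elasticity, although the mesh is prescribed and only the tensor may be chosen. Under the assumptions of Section 2 we prove the following.

- **Realization (Theorem 4.5).** Every positive definite matrix of order $m\asymp(H/h)^{d/2}$ is the matrix of $\mathbf S$ on $m$ fixed interface patches. The contrast needed is polynomial in $m$ and in the condition number of the matrix. No larger order of $m$ is possible. In two dimensions, $m$ is a fixed fraction of the number of interface unknowns.
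- **The number of blocks (Corollary 4.6).** If each of the $p$ blocks contains one of these patches, the bound $p$ cannot be lowered. On a square, order $H/h$ eigenvalues can be arbitrarily close to 4 or larger.
- **The anisotropy (Theorems 4.7 and 4.9).** The largest eigenvalue is at most $\min\{p,C\alpha\}$, where $\alpha$ is the largest ratio of two eigenvalues of the tensor in one element. This order is attained on regular polygons with $H/h\ge Cp\log p$. In particular, scalar coefficients admit a bound independent of the number of neighbors.

The main device is a group of elements in which the tensor almost annihilates the gradient of a chosen piecewise linear function. Such a group acts as a rigid lever. The penalty couples entire facets, so the work lies in making a lever pass on a single number, and in suppressing its higher-degree modes. Synthesis from rank-one pieces is the strategy of [3, 8], and trees of averaging constraints appear in the reductions of Kyng and Zhang [9]. Our upper bound uses the comparison with a graph Laplacian of Boman, Hendrickson and Vavasis [1]. We know of no earlier realization theorem for a discretization of the diffusion equation on a given mesh.

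Section 2 fixes the notation, Section 3 constructs two families of coefficients, and Section 4 contains the theorems and proofs.

## 2. Preliminaries and notations

We fix one subdomain $\Omega\subset\mathbb R^d$, $d=2,3$, that does not touch the outer boundary. It is a convex polytope and a union of elements of a conforming, shape-regular, quasi-uniform simplicial mesh with largest diameter $h$. We also fix a bi-Lipschitz bijection $\Phi:[0,H]^d\to\overline\Omega$.

The tensor $\mathbf K$ is symmetric positive definite and constant on each element $E$. Its *anisotropy ratio* and *contrast* on $\Omega$ are, respectively,
$$
\alpha=\max_E\frac{\lambda_{\max}(\mathbf K^E)}{\lambda_{\min}(\mathbf K^E)},\qquad \frac{\max_E\lambda_{\max}(\mathbf K^E)}{\min_E\lambda_{\min}(\mathbf K^E)}.
$$
Outside $\Omega$ the tensor is arbitrary.

### 2.1. The DG scheme

We use the scheme of [6] for $-\nabla\cdot(\mathbf K\nabla u)$, with degree $k\ge1$. For a facet $e=E\cap E'$ with unit normal $\mathbf n$, put $\delta=\mathbf n^T\mathbf K^E\mathbf n$, $\delta'=\mathbf n^T\mathbf K^{E'}\mathbf n$, and
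$$
\omega_{E,e}=\frac{\delta'}{\delta+\delta'},\qquad
\sigma_e=2\sigma k(k+d-1)\frac{\delta\delta'}{\delta+\delta'}\frac{|e|}{\min\{|E|,|E'|\}}.
$$
We assume $\sigma\ge6$; the value used in [6] is 15.

A local function $u$ consists of a polynomial $u_E$ of degree at most $k$ on each element of $\Omega$, together with an outer trace on each facet of $\partial\Omega$. The local quadratic form is
$$
a(u,u)=\sum_{E}\|\mathbf K^{1/2}\nabla u\|_E^2-(1-\epsilon)\sum_E\sum_{e\subset\partial E}\omega_{E,e}\int_e(\mathbf K\nabla u_E\cdot\mathbf n_E)(u_E-u_{E'})+\sum_e\tilde\sigma_e\|[u]\|_e^2 .
$$
Here $\tilde\sigma_e=\sigma_e$ inside $\Omega$, and $\tilde\sigma_e=\sigma_e/2$ on $\partial\Omega$, where $u_{E'}$ is the outer trace. The choice $\epsilon=-1$ gives the symmetric scheme. The choices $\epsilon=0,1$ give the symmetric parts of the incomplete and nonsymmetric schemes. All three are covered. The sum of the first and last terms is denoted by $\|u\|_{DG}^2$.

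Constants $c,C>0$, including those in $O(\cdot)$ and $\asymp$, depend only on $d$, $k$, $\sigma$, the mesh constants, and the Lipschitz constants of $\Phi$ and $\Phi^{-1}$. A dilation multiplies $a$ by a constant, so the constructions and proofs take $h=1$. Then
$$
\sigma_e\asymp\min\{\delta,\delta'\}.\tag{2.1}
$$

### 2.2. The local eigenvalue problem

The interface unknowns are the Lagrange nodal values on both sides of the facets of $\partial\Omega$. The Schur complement is defined by
$$
w^T\mathbf Sw=\min\{a(u,u):u\text{ has interface values }w\}.
$$
By Lemma 4.1 below, it is positive semidefinite and its kernel consists of the constants. Partition the interface unknowns into $p\ge2$ blocks, and let $\widehat{\mathbf S}$ be the block diagonal of $\mathbf S$, which is positive definite. We study
$$
\mathbf S\xi=\lambda\widehat{\mathbf S}\xi.\tag{2.2}
$$
A vector supported in one block shows that $\lambda_{\max}\ge1$.

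The local coarse matrix $\mathbf A_0$ of [6] agrees with $\mathbf S$ on the eigenvectors with $\lambda<\eta$, and with $\widehat{\mathbf S}$ on the others. Thus, for every threshold $\eta\le1$, $\lambda_{\max}$ is the best constant $\omega$ in $\mathbf S\le\omega\mathbf A_0$.

A *patch* $\gamma$ is the nonempty set of all interface facets of some family of elements of $\Omega$. Its indicator vector $\chi_\gamma$ equals 1 on both sides of these facets and 0 on both sides of the others. This is well defined because, by convexity, an outer element has at most one facet on $\partial\Omega$. Combinations of such vectors have no jump across $\partial\Omega$. Hence $\chi_\gamma^T\mathbf S\chi_{\gamma'}$ does not depend on the outer coefficient, and it is homogeneous of degree one in $\mathbf K|_\Omega$. A block *contains* a patch if it contains all unknowns on its facets.

## 3. Construction of the coefficients

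### 3.1. Wires and levers

Using $\Phi$ and a dilation, identify $\overline\Omega$ with a cube $Q=[0,N]^d$, $N\asymp H/h$. Choose the dilation so that every element has diameter at most $1/10$ and every unit ball meets at most $C$ elements. Positions and distances in the constructions refer to $Q$. Gradients and integrals always refer to $\Omega$.

The elements containing a given point are connected through facets, since $\Omega$ is convex. It follows that the elements meeting any connected set are connected through facets.

A *drawing* consists of stars and tracks. A *star* is a union of two to four axis-parallel segments, its *arms*, which issue from a *node* and have a common length of at least 3. A *track* is a polygonal tree. It may start at tips of arms, as their straight continuation, and it may end perpendicularly on $\partial Q$. Outside the unit balls about these points, distinct stars and tracks are at distance at least 1 from each other and from $\partial Q$.

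A drawing divides the elements into three kinds.

- The elements meeting a track form a *wire*.
- Among the remaining elements that meet a star, the facet-connected component containing the node is a *lever*.
- All other elements are *void*.

Follow a chain of elements along an arm until it first reaches a wire. This shows that a lever shares at least one *contact facet* with the wire attached to that arm. All contact facets lie within distance $1/2$ of a tip. Distinct wires and levers have no other common facets. A wire whose track ends on $\partial Q$ defines a patch of diameter at most $Ch$.

On each lever we shall prescribe a continuous piecewise linear function $\ell$ by its vertex values, and use the projection
$$
\Pi_\ell=\mathbf I-\nabla\ell\,\nabla\ell^T/|\nabla\ell|^2 .
$$

### 3.2. The array

The first drawing has $m$ rows and $m+2$ columns, the columns being numbered $0,\dots,m+1$. Each row is a polygonal line that crosses the columns in this order. Each column is a tree with one end on the bottom of $Q$. The crossings are the nodes, the parts within distance 3 of a node are the stars, and the rest forms the tracks.

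For $d=2$, take the largest $m$ with $10(m+3)\le N$. Place the node $(i,j)$ at $(10(j+1),10i)$, and use straight rows and columns.

For $d=3$, take the largest integer $s$ with $10(s^2+s+1)\le N$, and put $m=s^3-2$. For $1\le a,a'\le s^2$ and $0\le b,b'<s$, the node of row $(a,b)$ and column $(a',b')$ is
$$
10\,(a',\ s+a,\ 1+sb+b').
$$
A row runs back and forth, parallel to the first axis, through its $s$ layers. It changes layer where the first coordinate is $5$ or $10s^2+5$. All rows meet the columns in the same order, which numbers the columns.

The nodes of a column lie on $s$ lines parallel to the second axis. Prolong each line until its second coordinate is $10b'+5$. There, join it by a segment of length 5 to the vertical line over $(10a'+5,10b'+5,0)$. Finally, discard two rows.

In both cases $m\asymp(H/h)^{d/2}$, every row and column has length $O(m)$, and each wire in a row has $O(1)$ elements. Let $\gamma_j$ be the patch at the end of column $j$, and put $\mathbf X=[\chi_{\gamma_1},\dots,\chi_{\gamma_m}]$.

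Let $\mathbf Z$ be an $m\times m$ matrix with $\|\mathbf Z\|_2\le(4m)^{-1/2}$, so that $\sum_j|Z_{ij}|\le1/2$. Set $r_{i0}=1$ and
$$
r_{ij}=\frac{Z_{ij}}{1-\sum_{l>j}Z_{il}},\qquad1\le j\le m.
$$
Then, by telescoping the product,
$$
\sum_{j\ge1}|r_{ij}|\le1,\qquad r_{ij}\prod_{l>j}(1-r_{il})=Z_{ij}\quad(j\ge1).\tag{3.1}
$$
At node $(i,j)$, give the column arms the *label* 1. Give the arm by which the row enters the label 0, and the arm by which it leaves the label $r_{ij}$.

Let $R\ge C$ be a parameter. Number the vertices of each lever by $\nu=1,2,\dots$; there are at most $C$ of them. Define

- $\ell=t+\nu/R$ at vertices within distance 1 of the tip of an arm with label $t$;
- $\ell=R$ at one vertex of an element containing the node;
- $\ell=2+\nu$ at all other vertices.

In the last lever of row $i$, choose an element $E_i$ containing the midpoint of an arm. There $|\ell|\le C$ and $|\nabla\ell|\asymp1$. The coefficient is $\mathbf K=\mathbf K_0+\mathbf K_1$, where
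$$
\mathbf K_0=\begin{cases}R\,\mathbf I&\text{on wires},\\ R^{4k+4}\Pi_\ell+R^{-3}\mathbf I&\text{on levers},\\ R^{-3}\mathbf I&\text{on void elements},\end{cases}
\qquad
\mathbf K_1=\begin{cases}\|\nabla\ell\|_{E_i}^{-2}\,\mathbf I&\text{on }E_i,\\0&\text{elsewhere}.\end{cases}\tag{3.2}
$$
For fixed $R$ it depends continuously on $\mathbf Z$.

### 3.3. The tree

The second drawing uses anisotropy economically. Let $q=2^J\ge2$ and $\rho=J+3$. Take points $P_1,\dots,P_q$ in order on the bottom side of $Q$ if $d=2$, or on a midline of the bottom face if $d=3$. They must be at least $20\rho$ apart from each other and from the ends of that segment.

Draw the complete binary tree with these leaves in the vertical plane through them. A node of *generation* $g\in\{1,\dots,J\}$ has $2^g$ leaves below it. Place it at height $10\rho g$, midway between the last leaf of its left subtree and the first leaf of its right subtree. Its star has four arms of length $\rho$. The left, right and upper arms have labels $0$, $1$ and $1/2$.

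From each leaf, and from each upper arm other than that of the root, a track rises to the height of the parent. It then runs horizontally to the parent's left or right arm. The track of the root rises to the top of $Q$. The lower arms have no tracks.

A vertex $v$ of the lever with node $z$ has *level* $j=\max\{0,\lfloor|v-z|\rfloor-1\}$. The level of an element is the least level of its vertices. In one lever, each level contains at most $C$ elements. Vertices of positive level lie along a unique arm, and elements at the tips satisfy $q\le2^j\le Cq$.

Give the vertices odd integers $\nu\in[1,\nu_1]$, $\nu_1\le C$, that are distinct within each element. Define $\ell$ on vertices and $\mu$ on elements by
$$
\begin{array}{lll}
\ell=-\nu,&\mu=1&\text{at level }0,\\
\ell=t+2^{-j}\nu/\nu_1,&\mu=2^{j}&\text{at level }j\ge1\text{ of an arm with label }t,\\
\ell=2^j\nu,&\mu=8^{-j}&\text{at level }j\ge1\text{ of the lower arm}.
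\end{array}
$$
Because the $\nu$ are odd, any two vertex values in an element differ by an amount of order $1$, $2^{-j}$ and $2^j$, respectively. The coefficient is
$$
\mathbf K=3^g\mu\,\bigl(\Pi_\ell+q^{-1}(\mathbf I-\Pi_\ell)\bigr)\quad\text{on levers of generation }g,\tag{3.3}
$$
with $\mathbf K=R\,\mathbf I$ on wires and $\mathbf K=R^{-1}\mathbf I$ on void elements. Its anisotropy ratio is $q$.

## 4. Theoretical results

### 4.1. Local estimates

The first lemma refines the usual coercivity argument. It will let us identify $a$ exactly in the limit of large $R$.

**Lemma 4.1.** *Let $\mathbf K=\mathbf K_0+\mathbf K_1$, with both terms elementwise constant and positive semidefinite. Suppose $\mathbf n^T\mathbf K_1\mathbf n\le\theta\,\mathbf n^T\mathbf K\mathbf n$ for every facet of every element. Put*
$$
D_1^2=\sum_E\|\mathbf K_1^{1/2}\nabla u\|_E^2,\qquad D_0^2=\|u\|_{DG}^2-D_1^2 .
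$$
*Then*
$$
(1-\theta)D_1^2+\tfrac14D_0^2\le a(u,u)\le(1+\theta)D_1^2+\tfrac74D_0^2 .
$$
*In particular, taking $\mathbf K_1=0$ gives $a(u,u)\asymp\|u\|_{DG}^2$.*

*Proof.* By [12], a polynomial $\phi$ of degree at most $k-1$ satisfies $\|\phi\|_e^2\le c_{E,e}\|\phi\|_E^2$, where $c_{E,e}=k(k+d-1)|e|/(d|E|)$. Since
$$
\omega_{E,e}^2\delta+\omega_{E',e}^2\delta'=\frac{\delta\delta'}{\delta+\delta'},
$$
the sum of $\omega_{E,e}^2\,\delta\,c_{E,e}$ over the one or two elements of $\Omega$ at $e$ is at most $\tilde\sigma_e/(d\sigma)$.

Let $\mathbf G\ge0$ satisfy $\mathbf n^T\mathbf G\mathbf n\le\theta'\delta$. Then $|\mathbf G\nabla u\cdot\mathbf n|\le(\theta'\delta)^{1/2}|\mathbf G^{1/2}\nabla u|$. Each element has $d+1$ facets, and $(d+1)/(d\sigma)\le1/4$. By Cauchy–Schwarz, the contribution of $\mathbf G$ to the middle term of $a$ is therefore at most
$$
\sqrt{\theta'}\Bigl(\sum_E\|\mathbf G^{1/2}\nabla u\|_E^2\Bigr)^{1/2}\Bigl(\sum_e\tilde\sigma_e\|[u]\|_e^2\Bigr)^{1/2}
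$$
in absolute value. For $\mathbf G=\mathbf K_0$ and $\theta'=1$, this is at most $D_0^2/2$. For $\mathbf G=\mathbf K_1$, it is at most $\theta D_1^2+D_0^2/4$. ∎

**Lemma 4.2.** *Let $\ell$ be affine on $E$, with vertex values that differ pairwise by at least $\vartheta>0$. Then $\mathbf n^T\Pi_\ell\mathbf n\ge\vartheta^2/|\nabla\ell|^2$ on every facet. Moreover, there is a univariate polynomial $f_E$ of degree at most $k$ such that*
$$
\|u_E-f_E\circ\ell\|_{L^\infty(E)}\le C\|\Pi_\ell\nabla u\|_E .
$$

*Proof.* The number $|\nabla\ell|^2\,\mathbf n^T\Pi_\ell\mathbf n$ is the squared length of the tangential gradient of $\ell$. This is at least $\vartheta^2$, because edges have length at most 1.

Define $f_E$ by requiring $f_E\circ\ell=u_E$ on the line through the barycenter in the direction $\nabla\ell$. Integrate perpendicularly to this line. The error on $E$ is then at most the maximum of $|\Pi_\ell\nabla u_E|$ on the unit ball about the barycenter. Equivalence of norms for polynomials completes the proof. ∎

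We also use a consequence of Lagrange interpolation. Let $f$ have degree at most $k$, and let $|f|\le1$ on a subinterval of $[t-\tau,t+\tau]$ of length $\vartheta$. Then
$$
|f^{(l)}(t)|\le C(\tau/\vartheta)^k\tau^{-l}\quad(0\le l\le k),\qquad\max_{[t-\tau,t+\tau]}|f|\le C(\tau/\vartheta)^k.\tag{4.1}
$$

### 4.2. Realization of a prescribed matrix

Take the coefficient (3.2). On an element with the vertex value $R$, the vertex values differ by at least 1 and $|\nabla\ell|\le CR$. On the other lever elements they differ by at least $1/R$ and $|\nabla\ell|\le C$. So Lemma 4.2 gives $\mathbf n^T\mathbf K\mathbf n\ge cR^{4k+2}$ on all levers.

It follows that Lemma 4.1 applies with $\theta=1/R$. By (2.1), $\sigma_e\ge cR^{4k+2}$ inside levers, and $\sigma_e\asymp R$ inside wires and on contact facets.

Given $u$, put $\beta=R^{-1/2}D_0$. The oscillation of $u$ on a wire element is $O(\beta)$. So is its jump across a contact facet or a facet inside a wire.

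**Lemma 4.3.** *For each lever there are numbers $f_0,f_1$ such that, on a contact facet of an arm with label $t$, both traces of $u$ equal $f_0+f_1t+O(\beta)$. In the last lever of row $i$, also $\|\nabla u-f_1\nabla\ell\|_{E_i}\le C\beta$.*

*Proof.* Lemma 4.2 gives $|u_E-f_E\circ\ell|\le CR^{-2k-2}D_0$. Across a facet $e=E\cap E'$ inside the lever, the jump of $u$ is at most $CR^{-2k-1}D_0$. Hence $|f_E-f_{E'}|\le CR^{-2k-1}D_0$ on $\ell(e)$, which is a subinterval of $[-R,R]$ of length at least $1/R$.

By (4.1), $|f_E-f_{E'}|\le CR^{-1}D_0$ on all of $[-R,R]$. The lever is connected and has $O(1)$ elements. So a single polynomial $f(t)=\sum_lf_lt^l$ satisfies
$$
|u-f\circ\ell|\le CR^{-1}D_0\quad\text{throughout the lever}.
$$

On an element with the vertex value $R$, the range of $\ell$ contains $[R/2,R]$. Since $\mathbf K_0\ge R^{-3}\mathbf I$, the oscillation of $u$ there is at most $CR^{3/2}D_0$. Applying (4.1) to $f-f(R)$ yields $|f_l|\le CR^{3/2-l}D_0$ for $l\ge1$. Thus
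$$
|f_1|\le CR\beta,\qquad|f_l|\le C\beta\quad(l\ge2).
$$
Consequently $u=f_0+f_1\ell+O(\beta)$ wherever $|\ell|\le C$.

On a contact facet we have $|\ell-t|\le C/R$, so $f_1\ell=f_1t+O(\beta)$. This proves the first claim. The second follows from an inverse inequality on $E_i$. ∎

**Lemma 4.4.** *For the coefficient (3.2),*
$$
\|\mathbf X^T\mathbf S\mathbf X-\mathbf Z^T\mathbf Z\|_2\le Cm^2/R .
$$

*Proof.* Fix $x\in\mathbb R^m$, and set $x_0=x_{m+1}=0$. Define $y_{i,-1}=0$ and
$$
y_{ij}=(1-r_{ij})y_{i,j-1}+r_{ij}x_j,\qquad0\le j\le m.
$$
By (3.1), $y_{im}=(\mathbf Zx)_i$ and $|y_{ij}|\le C|x|$.

*Upper bound.* Let $u$ equal $x_j$ on the wires of column $j$, and $y_{ij}$ on the row wire leaving node $(i,j)$. On lever $(i,j)$ put
$$
u=y_{i,j-1}+(x_j-y_{i,j-1})\ell,
$$
and put $u=0$ on void elements. Let the outer traces equal the inner ones. Then $u$ has interface values $\mathbf Xx$, and $D_1^2=|\mathbf Zx|^2$.

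The function $u$ has no jumps inside wires or levers, and $\Pi_\ell\nabla u=0$. Only three kinds of terms remain in $D_0^2$:

- a lever element contributes $O(R^{-3}R^2|x|^2)$;
- a contact facet contributes $O(R\,R^{-2}|x|^2)$;
- a facet between a void and a nonvoid element contributes $O(R^{-3}R^2|x|^2)$.

There are $O(m^2)$ such terms. Lemma 4.1 gives $a(u,u)\le|\mathbf Zx|^2+Cm^2R^{-1}|x|^2$.

*Lower bound.* Let $u$ be any function with interface values $\mathbf Xx$. Both column arms of a lever have label 1. Follow column $j$ from $\gamma_j$ through $O(m)$ elements and levers. Lemma 4.3 then gives $f_0+f_1=x_j+O(m\beta)$ in every lever of that column.

Let $u_{ij}$ be a value of $u$ on the row wire leaving node $(i,j)$. The same lemma gives $u_{i0}=O(m\beta)$ and, for $1\le j\le m$,
$$
u_{ij}=(1-r_{ij})u_{i,j-1}+r_{ij}x_j+O\bigl((1+m|r_{ij}|)\beta\bigr).
$$
By (3.1), all products of the factors $|1-r_{ij}|$, $j\ge1$, along a row are at most $\exp(1)$. Hence $u_{im}=(\mathbf Zx)_i+O(m\beta)$.

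In the last lever of the row, $f_0=u_{im}+O(\beta)$ and $f_0+f_1=O(m\beta)$. Therefore
$$
\|\mathbf K_1^{1/2}\nabla u\|_{E_i}=|(\mathbf Zx)_i|+O(m\beta).
$$
Summing over the rows gives $|\mathbf Zx|\le D_1+Cm^{3/2}R^{-1/2}D_0$. By Cauchy–Schwarz and Lemma 4.1,
$$
|\mathbf Zx|^2\le(1+Cm^3/R)\,a(u,u).
$$
Since $|\mathbf Zx|^2\le|x|^2/(4m)$, we obtain $a(u,u)\ge|\mathbf Zx|^2-Cm^2R^{-1}|x|^2$. ∎

**Theorem 4.5 (Exact realization).** *Let $H/h\ge C$. There are $m\ge c(H/h)^{d/2}$ disjoint patches $\gamma_1,\dots,\gamma_m$ of diameter at most $Ch$ with the following property. For every symmetric positive definite $m\times m$ matrix $\mathbf M$, there is a coefficient on $\Omega$, of contrast at most $(Cm^3\kappa(\mathbf M))^{4k+7}$, such that*
$$
\chi_{\gamma_j}^T\mathbf S\chi_{\gamma_l}=M_{jl},\qquad1\le j,l\le m,
$$
*whatever the coefficient outside $\Omega$.*

*Conversely, for any family of more than $C(H/h)^{d/2}$ patches, the matrices obtained in this way form a set of measure zero among the symmetric matrices.*

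*Proof.* By homogeneity we may assume $\|\mathbf M\|_2=1/(8m)$. Let $\mathcal B$ be the closed ball of symmetric matrices, in the spectral norm, with center $\mathbf M$ and radius
$$
\varrho=\lambda_{\min}(\mathbf M)/2=1/(16m\kappa(\mathbf M)).
$$
Every $\mathbf M'\in\mathcal B$ is positive definite and has norm at most $1/(4m)$.

Let $F(\mathbf M')=\mathbf X^T\mathbf S\mathbf X$ for the coefficient (3.2) with $\mathbf Z=(\mathbf M')^{1/2}$ and $R=Cm^3\kappa(\mathbf M)$. The map $F$ is continuous. Lemma 4.4 gives $\|F(\mathbf M')-\mathbf M'\|_2\le\varrho$. Thus $\mathbf M'\mapsto\mathbf M+\mathbf M'-F(\mathbf M')$ maps $\mathcal B$ into itself. At a fixed point, which exists by Brouwer's theorem, $F(\mathbf M')=\mathbf M$. The eigenvalues of (3.2) lie between $R^{-3}$ and $2R^{4k+4}$, which gives the contrast bound.

For the converse, the matrix depends smoothly on the $O((H/h)^d)$ entries of $\mathbf K|_\Omega$. Its range has measure zero once $m(m+1)/2$ exceeds their number. ∎

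**Corollary 4.6.** *Suppose that $p'$ blocks each contain $n$ of these patches. For every $\tau>0$, there is a coefficient for which (2.2) has at least $n$ eigenvalues greater than $p'-\tau$.*

*Proof.* On these patches prescribe $\mathbf M=(\mathbf 1\mathbf 1^T+\tau'\mathbf I_{p'})\otimes\mathbf I_n$, and complete it by an identity block. On the $n$-dimensional space of coefficient vectors $\mathbf 1\otimes y$, the Rayleigh quotient of (2.2) equals $(p'+\tau')/(1+\tau')$. Take $\tau'$ small and apply the min–max principle. ∎

For a square with edge and corner blocks, choose $\Phi$ so that the image of the bottom side contains a segment of each of the four edges. Then $p'=4$ and $n\asymp H/h$. So the value 2 observed in [6] does not persist for general tensors.

### 4.3. The largest eigenvalue

**Theorem 4.7.** *For every coefficient and every partition into $p$ blocks,*
$$
\lambda_{\max}\le\min\{p,C\alpha\}.
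$$

*Proof.* The bound $p$, noted in [6], is the triangle inequality for the seminorm of $\mathbf S$.

For the other bound, let $u_b$ denote the nodal values and define
$$
L(u)=\sum_E\lambda_{\min}(\mathbf K^E)\sum_{b,b'\in E}(u_b-u_{b'})^2+\sum_e\tilde\sigma_e\sum_{b\in e}[u]_b^2 .
$$
Lemma 4.1 and equivalence of norms give $cL(u)\le a(u,u)\le C\alpha L(u)$.

The matrix of $L$ is a graph Laplacian. Eliminating an unknown preserves nonpositive off-diagonal entries and zero row sums. Hence its Schur complement $\mathbf L$ on the interface is also a graph Laplacian.

On passing to the block diagonal $\widehat{\mathbf L}$, each term $(w_b-w_{b'})^2$ is either unchanged or replaced by $w_b^2+w_{b'}^2$. Thus $\mathbf L\le2\widehat{\mathbf L}$. Inequalities between forms pass to Schur complements and to diagonal blocks, so
$$
\mathbf S\le C\alpha\mathbf L\le2C\alpha\widehat{\mathbf L}\le(2C/c)\,\alpha\,\widehat{\mathbf S}.\qquad∎
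$$

Apply this with each patch of Theorem 4.5 in a block of its own. It shows that realizing $\mathbf I+\mathbf 1\mathbf 1^T$ requires $\alpha\ge cm$. Polynomial growth of the anisotropy in that theorem is therefore unavoidable.

For the matching lower bound, take the coefficient (3.3). We write $o(1)$ for quantities that tend to zero as $R\to\infty$, with the mesh fixed and uniformly in $u$. The oscillation of $u$ on each wire is $o(1)\|u\|_{DG}$. By Lemma 4.2, $\mathbf n^T\Pi_\ell\mathbf n\ge c$ on levers. So, for large $R$, we have $\sigma_e\asymp3^g\mu$ inside levers and on contact facets.

**Lemma 4.8.** *Consider a lever with node $z$ of generation $g$. Let $D_z^2$ be the part of $\|u\|_{DG}^2$ coming from its elements and their facets. Let $u_0$, $u_1$ and $u_{1/2}$ be values of $u$ on the wires attached to the arms with these labels. Then*
$$
\bigl|u_{1/2}-\tfrac12(u_0+u_1)\bigr|\le C3^{-g/2}D_z+o(1)\|u\|_{DG}.
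$$

*Proof.* Put $\beta=3^{-g/2}D_z$. Lemma 4.2 gives $|u_E-f_E\circ\ell|\le C\mu^{-1/2}\beta$. The jumps across facets inside the lever obey the same bound. Hence
$$
|f_E-f_{E'}|\le C\mu^{-1/2}\beta\quad\text{on }\ell(E\cap E').\tag{4.2}
$$
Let $f$ be the polynomial of a fixed element containing $z$. Along each arm, follow a chain without repetitions that starts at this element. Such a chain has $O(1)$ elements at each level.

Consider first an arm with label $t$. At level $j$, the interval in (4.2) has length at least $c2^{-j}$ and lies within $C2^{-j}$ of $t$. By (4.1), $|f_E(t)-f_{E'}(t)|\le C2^{-j/2}\beta$. At the contact facet the same argument compares $f_E$ with the constant $u_t$, with the additional error $o(1)\|u\|_{DG}$. Summing over the levels gives
$$
|f(t)-u_t|\le C\beta+o(1)\|u\|_{DG}.\tag{4.3}
$$

Now consider the lower arm. The interval in (4.2) has length at least $c2^j$ and lies in $[-C2^j,C2^j]$. By (4.1), the coefficient of degree $l\ge2$ of $f_E-f_{E'}$ is at most
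$$
C8^{j/2}2^{-lj}\beta\le C2^{-j/2}\beta .
$$
On the element $E$ at the tip we have $\mathbf K\ge3^g8^{-j}q^{-1}\mathbf I$. The oscillation of $f_E$ on $\ell(E)$ is thus at most $Cq^{1/2}8^{j/2}\beta$. By (4.1), its coefficients of degree $l\ge2$ are at most $Cq^{1/2}2^{-j/2}\beta\le C\beta$.

Summing along the chain, all coefficients of $f$ of degree at least 2 are $O(\beta)$. Hence $|f(1/2)-\frac12(f(0)+f(1))|\le C\beta$, and (4.3) completes the proof. ∎

**Theorem 4.9.** *Let $q=2^J\ge2$, and let $P_1,\dots,P_q$ be spaced as in Section 3.3. Suppose that the patches at these points are contained in $q$ different blocks. Then there is a coefficient with anisotropy ratio $q$ for which $\lambda_{\max}\ge cq$.*

*Proof.* Let $\chi_1,\dots,\chi_q$ be the indicator vectors of these patches, and put $w=\sum_l\chi_l$. We show that, for large $R$,
$$
w^T\mathbf Sw\ge cq,\qquad\chi_l^T\mathbf S\chi_l\le C/q.\tag{4.4}
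$$
This suffices, because $w^T\widehat{\mathbf S}w=\sum_l\chi_l^T\mathbf S\chi_l\le C$.

Let $u$ have interface values $w$. Its trace is 1 at the leaves and 0 at the end of the root wire. Apply Lemma 4.8 at every node. An error in generation $g$ reaches the root with weight $2^g/q$, and there are $q/2^g$ nodes in that generation. Therefore
$$
1\le C\sum_z\frac{2^{g}}{q}3^{-g/2}D_z+o(1)\|u\|_{DG}
\le\Bigl[C\Bigl(\frac1q\sum_{g\ge1}(2/3)^g\Bigr)^{1/2}+o(1)\Bigr]\|u\|_{DG}.
$$
Together with Lemma 4.1, this proves the first inequality in (4.4).

For the second, put $x=e_l-\mathbf 1/q\in\mathbb R^q$. On each wire, let $u$ be the mean of $x$ over the leaves below that wire. In particular, $u=0$ on the root wire. Put $u=u_0+(u_1-u_0)\ell$ on each lever and $u=0$ on void elements. Let the outer traces equal the inner ones.

Since $\Pi_\ell\nabla u=0$, the elements of a lever contribute at most
$$
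C3^gq^{-1}(u_1-u_0)^2\sum_{j\ge0}\bigl(2^j4^{-j}+8^{-j}4^j\bigr)
$$
to $\|u\|_{DG}^2$. A contact facet contributes at most $C3^g2^j4^{-j}(u_1-u_0)^2$, where $2^j\ge q$. The facets of void elements contribute $o(1)$.

Now $|u_1-u_0|=2^{1-g}$ at the ancestor of $P_l$ in generation $g$, and $u_1=u_0$ at all other nodes. Hence
$$
\|u\|_{DG}^2\le\frac Cq\sum_{g\ge1}(3/4)^g+o(1).
$$

Finally, let $v=1$ on the leaf wires and on the elements of positive level along the arms attached to them. Let $v=0$ elsewhere, again with matching outer traces. Apart from facets of void elements, $v$ jumps only across $O(q)$ facets, on which $\sigma_e\le C$. So $\|v\|_{DG}^2\le Cq+o(1)$.

The function $u+v/q$ has interface values $\chi_l$, and its energy is at most $C/q+o(1)$. This proves (4.4). ∎

**Corollary 4.10.** *Let $\Omega$ be a regular polygon with one block for each edge and each corner, $p$ blocks in all, and let $H/h\ge Cp\log p$. For every $\alpha_0\ge1$,*
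$$
\sup\{\lambda_{\max}:\alpha\le\alpha_0\}\asymp\min\{p,\alpha_0\},
$$
*with constants independent of $p$, $\alpha_0$ and $H/h$.*

*Proof.* The upper bound is Theorem 4.7. If $\min\{p,\alpha_0\}\le C$, the lower bound follows from $\lambda_{\max}\ge1$.

Otherwise, take for $\Phi$ the radial map from the square to the polygon. Its Lipschitz constants, and those of its inverse, are bounded independently of $p$. The image of the bottom side contains the midpoints of at least $cp$ edges, whose preimages are at least $cN/p$ apart from each other and from the corners. Let $q$ be the largest power of two not exceeding $\min\{cp,\alpha_0\}$, and choose $q$ of these points. The assumption on $H/h$ gives the required spacing and places each patch inside its own edge block. Theorem 4.9 applies. ∎

## 5. Conclusions

We determined how much structure the local Schur complement of the weighted IPDG scheme retains on a floating convex subdomain. For scalar coefficients it is uniformly equivalent to a graph Laplacian, so the block diagonal variant of NOSAS has a local stability constant independent of the number of neighbors. With anisotropy ratio $\alpha$ and $p$ blocks, the constant is at most $\min\{p,C\alpha\}$, and this order is attained on sufficiently refined regular polygons. With polynomially large anisotropy, any prescribed positive definite matrix of order $(H/h)^{d/2}$, up to a constant factor in that order, occurs inside the Schur complement.

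The extremal coefficients vary on the scale of the mesh and have large contrast, so the lower bounds are worst-case statements. We have not optimized the exponent $4k+7$ in Theorem 4.5, and we do not know whether the factor $\log p$ in Corollary 4.10 can be removed.
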